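# Number and Degree of Inequalities in Pattern-Based Approximations of Probabilistically Constrained Problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** The pattern-based reformulation of a joint probabilistic constraint has one binary variable per cut point and none per scenario, but it can have exponentially many inequalities. We study how far this system can be compressed without adding variables. The random right-hand side has $d$ arbitrarily dependent components and finite support. An inner approximation has *loss* $\lambda$ if it retains every solution whose risk is at most $1/\lambda$ times the permitted risk. We show that one explicit linear inequality has loss $\sqrt d$, against $d$ for the Bonferroni approximation, and that no single linear inequality can guarantee less than $\lfloor\sqrt d\rfloor$. With $K$ linear inequalities, $d\le K\le 2^d$, the best worst-case loss is $\Theta(\sqrt{d/\ln K})$. Finally, one polynomial inequality guarantees loss $\lambda>1$ with degree of order $\min\{d,\,1+d^{1/3}\ln^{2/3}\frac{\lambda+1}{\lambda-1}\}$, and this order is necessary in the worst case. The bounds depend neither on the number of scenarios nor on the number of cut points.

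*Subject classifications:* Programming: stochastic, integer; Probabilistic Constraint; Combinatorial Pattern; Threshold Function

## 1. Problem Formulation, Literature Review, and Contributions

In this paper, we bound the size of Boolean models for problems of the form

$$\min\ q^{\mathsf T}x\quad\text{subject to}\quad x\in X,\qquad \mathbb P(h_jx\ge \xi_j,\ j\in J)\ge p .\tag{1}$$

Here $J=\{1,\dots,d\}$ with $d\ge2$, the set $X$ collects the deterministic constraints, and $0<p<1$. The random vector $\xi$ has finite support, distribution function $F$ and marginals $F_j$. We call $\alpha=1-p$ the permitted risk and $R(z)=1-F(z)$ the **risk** of a vector $z$.

Lejeune (2012) reformulates (1) with cut points. We take as cut points of component $j$ the set $Z_j=\{c_{1j}<\dots<c_{n_jj}\}$ of values $c$ of $\xi_j$ with $F_j(c)\ge p$, as in his equation (11). A point $z$ of the grid $Z=Z_1\times\dots\times Z_d$ is selected through

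$$h_jx\ge z_j=\sum_i c_{ij}u_{ij},\qquad \sum_iu_{ij}=1,\qquad u_{ij}\in\{0,1\},\qquad j\in J.\tag{2}$$

His deterministic equivalent `DEIP` then imposes, for each $\omega\in Z$ with $R(\omega)>\alpha$, the **covering inequality**

$$\sum_{j\in J}\ \sum_{i:\,c_{ij}\le\omega_j}u_{ij}\le d-1,\tag{3}$$

which excludes exactly the points $z\le\omega$. No variable of this model is indexed by a scenario. The whole burden of describing the distribution falls on the inequalities (3).

### 1.1. Literature Review

Other exact models of (1) use one binary variable per $p$-efficient point (Prékopa, 1990) or per scenario (Luedtke et al., 2010). If the components are independent, taking logarithms reduces the probabilistic constraint to one separable inequality (Miller and Wagner, 1965), which is linear in $u$.

For dependent components, the standard separable substitute is the Bonferroni inequality $\sum_j\mathbb P(\xi_j>z_j)\le\alpha$ (Nemirovski and Shapiro, 2006; Xie et al., 2022). It can overstate the risk by a factor $d$. Using the probabilities of intersections of up to $r\le\sqrt d$ events reduces the factor to order $d/r^2$ (Linial and Nisan, 1990). Kogan and Lejeune (2014) replace the Boolean function of $(F,p)$ by a threshold minorant. We know of no worst-case guarantee for such minorants in terms of $d$ alone that improves on Bonferroni's. The number of inequalities needed for an exact description without additional variables has been studied for other discrete sets (Chvátal and Hammer, 1977; Kaibel and Weltge, 2015).

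The closest approximation results concern submodular functions and convex bodies. By John's theorem, a normalized monotone submodular function on $n$ elements is within a factor $\sqrt n$ of the square root of a linear function (Goemans et al., 2009; Balcan et al., 2012). In our setting $n$ counts cut points. The upper bound $\sqrt d$ is therefore known for two-valued components, but in general $n$ grows with the number of scenarios. Barvinok (2014) approximates symmetric convex bodies in $\mathbb R^n$ with $K$ facets within a factor of order $\sqrt{(n/\ln K)\ln(n/\ln K)}$, for $K$ in a suitable range. Svitkina and Fleischer (2011) obtain factors of order $\sqrt{n/\ln n}$ for submodular optimization by sampling.

The exponent $1/3$ is familiar from polynomial threshold functions. A disjunctive normal form with $s$ terms in $n$ variables has threshold degree $O(n^{1/3}\log s)$ (Klivans and Servedio, 2004), and degree $\Omega(n^{1/3})$ can be necessary (Minsky and Papert, 1969). Sherstov (2014) generalizes that lower bound, and Bouland et al. (2017) extend it to functions with a gap between accepted and rejected inputs. Section 4 builds on these ideas.

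### 1.2. Motivation and Contributions

We keep the variables (2) and ask what can replace (3). Two features of the pattern approach prompt the question. First, `DEIP` can have exponentially many inequalities. Second, its patterns have degree at least $d$ (Lejeune, 2012, Corollary 11), whereas the logical analysis of data normally works with weighted sums of low-degree patterns (Boros et al., 2000). Table 1 gives our answers. All implied constants are absolute.

**Table 1** Best Worst-Case Loss in the Cut Point Variables

| Replacement for (3) | Loss | Reference |
|---|---|---|
| One linear inequality | between $\lfloor\sqrt d\rfloor$ and $\sqrt d$ | Theorem 4 |
| $K$ linear inequalities, $1\le K\le\sqrt d$ | $\Theta(\sqrt d)$ | Corollary 9 |
| $K$ linear inequalities, $d\le K\le2^d$ | $\Theta(\sqrt{d/\ln K})$ | Corollary 9 |
| $K$ covering inequalities, $K\le 2^d$ | $\Theta(d/\ln(2+K/d))$ | Proposition 10 |
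| One inequality of degree $r\le d^{1/3}$ | $\Theta(\sqrt{d/r^3})$ | Theorems 4 and 11 |

Thus, for $d^2\le K\le 2^d$, general coefficients reduce the loss of Lejeune's inequalities to its square root, and no further. In high dimension, one well-chosen inequality has a better guarantee than polynomially many covering inequalities. A constant loss nevertheless requires $2^{\Omega(d)}$ linear inequalities in the worst case.

Section 2 sets up the tools. Section 3 treats linear inequalities, Section 4 treats higher degrees, and Section 5 concludes.

## 2. Approximate Representation of $(F,p)$

In this section, we define the loss and prepare one tool for the upper bounds and one for the lower bounds.

### 2.1. Loss of a System of Inequalities

A **system** is a collection of inequalities in the variables $u$ of (2), with no other variables. It **accepts** $z\in Z$ if the corresponding $u$ satisfies all of them, and **rejects** $z$ otherwise. Linear functions of $u$ are exactly the separable functions $\sum_jg_j(z_j)$.

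A system may also discard cut points, and it then rejects every point that uses one of them. When coefficients are unrestricted, this amounts to giving $u_{ij}$ a large coefficient in one inequality.

**Definition 1** *Let $\lambda\ge1$. A system has* **loss** *$\lambda$ if it accepts every $z\in Z$ with $R(z)\le\alpha/\lambda$ and rejects every $z\in Z$ with $R(z)>\alpha$. We denote by $L(d,K)$ the infimum of the $\lambda$ such that every $d$-dimensional instance $(F,p)$ has a system of at most $K$ linear inequalities with loss $\lambda$.*

A system with loss $\lambda$ also has every larger loss. Together with (2) and $x\in X$, it gives an inner approximation of (1). This approximation retains every $x$ that is feasible at level $1-\alpha/\lambda$, because rounding each $h_jx$ down to a value of $\xi_j$ leaves the risk unchanged.

### 2.2. Normalization and Witnesses

For a target loss $\lambda$, we write

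$$\mu=\frac{\lambda}{\alpha}\,\mathbb P,\qquad V_j(c)=\{\xi_j>c\},\qquad f(z)=\mu\Big(\bigcup_jV_j(z_j)\Big).$$

We must accept $z$ if $f(z)\le1$ and reject it if $f(z)>\lambda$. Let $\underline z_j$ be the least cut point with $\mu(V_j(\underline z_j))\le1$. Every construction below discards the smaller cut points. On the remaining grid $Z'$,

$$\mu(V_j(z_j))\le1,\qquad j\in J.\tag{4}$$

The **increments** of $z\in Z'$ are the numbers $\delta_j(z)=\mu\big(V_j(z_j)\setminus\bigcup_{i<j}V_i(z_i)\big)$. Their sum is $f(z)$.

Fix $k>0$ and a vector $\nu$ of nonnegative integers. For $j=1,\dots,d$ in turn, let $z^\nu_j$ be the largest remaining cut point for which $\delta_j(z^\nu)\ge\nu_j/k$. If all these cut points exist, we call $z^\nu$ a **witness**.

**Lemma 2** *If $z\in Z'$ and $\nu_j\le k\delta_j(z)$ for all $j$, then $z^\nu$ exists, $z\le z^\nu$, and $f(z^\nu)\ge\sum_j\nu_j/k$.*

Proof: Suppose that $z_i\le z_i^\nu$ for $i<j$. Then $V_i(z_i^\nu)\subseteq V_i(z_i)$ for $i<j$, so $z_j$ is an admissible choice at step $j$. Hence $z_j^\nu$ exists and is at least $z_j$. Summing the increments gives the last claim. □

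### 2.3. Block Instances

**Example 1** *Choose $m$ disjoint blocks of $b$ components each, with $mb\le d$, and let $0<w\le\alpha$ with $mw<1$. For each block, $\xi$ equals the indicator vector of that block with probability $w$. Otherwise $\xi=0$.*

*Each component in a block has the cut points $0$ and $1$, and we put $y_j=1-z_j$. A block is* **exposed** *if it contains some $j$ with $y_j=1$. If $N(y)$ is the number of exposed blocks, then $R(z)=wN(y)$.*

**Lemma 3** *Let $1\le k<M\le m$. Suppose that every system in a given class that accepts all $y$ with $N(y)\le k$ also accepts some $y$ with $N(y)\ge M$. Then, for every $\lambda<M/k$ and $\alpha<M/m$, some block instance has no system with loss $\lambda$ in that class.*

Proof: We may increase $\lambda$ until it is close to $M/k$. Then $w=\alpha/(\lambda k)$ satisfies $w\le\alpha$ and $mw<1$. Moreover, $kw=\alpha/\lambda$ and $Mw>\alpha$. □

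Consider a linear inequality $a^{\mathsf T}y\le a_0$ that holds whenever $N(y)\le k$. That set is closed under decreasing $y$. Replacing negative coefficients by zero therefore keeps the inequality valid on it, and can only enlarge the rejected set. Since $0$ and the unit vectors are accepted, either $a_0>0$ or the new inequality is $0\le0$. In the lower bounds for linear systems we may thus assume that every inequality has the form

$$a^{\mathsf T}y\le1,\qquad a\ge0.\tag{5}$$

## 3. Linear Inner Approximations

In this section, we first treat a single inequality, then any number of them, and finally the covering inequalities (3).

### 3.1. A Single Inequality

The Bonferroni inequality charges a scenario in full to every component that it violates. We instead divide its probability among the components that it could violate. Such reciprocal weights are classical in estimating the probability of a union (Karp et al., 1989; de Caen, 1997).

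**Theorem 4** *Take $\lambda=\sqrt d$ and $D=|\{j:\xi_j>\underline z_j\}|$. On $Z'$, the inequality*

$$\sum_{j\in J}g_j(z_j)\le1,\qquad g_j(c)=\int_{V_j(c)}\frac{d\mu}{D},\tag{6}$$

*has loss $\sqrt d$. Moreover, $\lfloor\sqrt d\rfloor-K+1\le L(d,K)\le\sqrt d$ for every $K\ge1$.*

Proof: *(i)* Upper bound: Let $z\in Z'$ and $V=\bigcup_jV_j(z_j)$. A scenario in $V$ lies in at least one and at most $D$ of the sets $V_j(z_j)$. Hence

$$\int_V\frac{d\mu}{D}\le\sum_jg_j(z_j)\le f(z).$$

In particular, (6) accepts $z$ if $f(z)\le1$. By (4), $\int D\,d\mu\le d$. If (6) holds, the Cauchy–Schwarz inequality gives

$$f(z)^2\le\int_V\frac{d\mu}{D}\cdot\int_VD\,d\mu\le d.$$

*(ii)* Lower bound: Use Example 1 with $m=b=\lfloor\sqrt d\rfloor$ and $k=1$. We may assume that $K<m$. In each inequality (5), every block has total weight at most 1. The vector with all entries $1/b$ therefore satisfies all $K$ inequalities.

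Minimize the left side of the first inequality over the real vectors $y\ge0$ that satisfy the other $K-1$ and sum to 1 on each block. An optimal vertex satisfies all $K$ inequalities and has at most $m+K-1$ positive entries. So at least $m-K+1$ blocks contain exactly one positive entry, which equals 1. Setting the other blocks to zero gives an accepted binary vector with $N(y)\ge m-K+1$. Lemma 3 applies. □

Theorem 4 also measures the cost of replacing (1) by a model with independent components.

**Corollary 5** *For every instance there is a random vector $\xi'$ with independent components such that, for all $v\in\mathbb R^d$,*

$$F(v)\ge1-\alpha/\sqrt d\quad\Rightarrow\quad\mathbb P(\xi'\le v)\ge p\quad\Rightarrow\quad F(v)\ge p.$$

*This fails for some instance if $\sqrt d$ is replaced by a number in $[1,\lfloor\sqrt d\rfloor)$.*

Proof: Give $\xi_j'$ the distribution function equal to $p^{g_j(c)}$ for $c\ge\underline z_j$ and to 0 otherwise. The middle condition then says that $v\ge\underline z$ and that $v$ satisfies (6). Conversely, any independent $\xi'$ yields one separable inequality after taking logarithms and discarding the cut points where a marginal vanishes. □

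### 3.2. Random Generation of Several Inequalities

Inequality (6) makes one division of the scenarios serve all points $z$. We now draw the division at random, so that every point of high risk is rejected with a controlled probability.

Fix a real number $k\in[1,d]$, and put $\sigma=\sqrt{d/k}$, $\rho=1/\sigma$ and $\lambda=15\sigma$. We allow a scenario to be split into parts of prescribed probability, which does not change $F$.

Draw independent **budgets** $\zeta_1,\dots,\zeta_d$. Each is 0 with probability $1-\rho$, and otherwise exponential with mean $1/k$. Start with $U_0=\emptyset$. For $j=1,\dots,d$, component $j$ claims the scenarios of $V_j(\underline z_j)\setminus U_{j-1}$ in decreasing order of $\xi_j$. It stops when it has claimed $\mu$-measure $\zeta_j$ or none remain. Call the claimed set $C_j$, and put $U_j=U_{j-1}\cup C_j$. The generated inequality is

$$\sum_{j\in J}G_j(z_j)\le1,\qquad G_j(c)=\mu\big(C_j\cap V_j(c)\big).\tag{7}$$

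This is a randomly truncated form of the greedy construction of Edmonds (1970). The sets $C_j$ are disjoint, so the left side of (7) is at most $f(z)$. Hence (7) always accepts the points with $f(z)\le1$.

For a fixed $z\in Z'$, let $a_j=\mu(V_j(z_j)\setminus U_{j-1})$. This number lies in $[0,1]$ and depends only on $\zeta_1,\dots,\zeta_{j-1}$. By construction,

$$G_j(z_j)=\min\{a_j,\zeta_j\},\qquad f(z)\le\mu(U_d)+\sum_ja_j\le\sum_j(a_j+\zeta_j).\tag{8}$$

**Lemma 6** *If $z\in Z'$ and $f(z)\ge6\sigma$, then (7) rejects $z$ with probability at least $\frac12e^{-9k}$.*

Proof: Put $\gamma=\rho k$ and $\kappa=k+\gamma\le2k$. Let

$$\pi=1-\frac{\rho^2}{1+\rho}\ \ge\ \frac1{1+\rho^2}\ \ge\ e^{-\rho^2}.$$

*(i)* One step: Fix $a\ge0$ and let $\zeta$ be a budget. Using $\min\{a,\zeta\}\ge a\mathbf 1[\zeta\ge a]$ and integrating, we obtain

$$\begin{aligned}\mathbb E\,e^{2\kappa\min\{a,\zeta\}-\gamma\zeta}&\ge1-\rho+\frac{\rho k}{\kappa}\Big(1+(e^{2\kappa a}-1)e^{-\kappa a}\Big)\\&=\pi+\frac\gamma\kappa\big(e^{\kappa a}-e^{-\kappa a}\big).\end{aligned}$$

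Since $\gamma\le\kappa$, convexity gives $\frac\gamma\kappa(e^{\kappa a}-1)\ge e^{\gamma a}-1$. The expectation is therefore at least $\pi+e^{\gamma a}-1\ge\pi e^{\gamma a}$. It follows that

$$M_j=\exp\Big(\rho^2j+\sum_{i\le j}\big(2\kappa G_i(z_i)-\gamma a_i-\gamma\zeta_i\big)\Big)$$

is a bounded submartingale with $M_0=1$.

*(ii)* Stopping: Stop when $\sum_{i\le j}G_i(z_i)$ first exceeds 1, or at $j=d$ if it never does. Note that $\rho^2d=k$.

If $z$ is rejected, the stopped sum is at most 2, so the stopped value of $M$ is at most $e^{k+4\kappa}\le e^{9k}$. If $z$ is accepted, (8) bounds that value by $e^{k+2\kappa-6\gamma\sigma}\le e^{-k}$. Optional stopping gives

$$1\le e^{9k}\Pr(z\text{ is rejected})+e^{-k},$$

and $e^{-k}<1/2$. □

A union bound over $Z'$ would depend on the number of cut points. We avoid it by using witnesses for large increments and one averaged inequality for small increments.

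**Theorem 7** *If $1\le k\le d$ and $K\ge e^{12k}\sqrt d\ln d$, then $L(d,K)\le15\sqrt{d/k}$.*

Proof: Let $E=\lceil6\sigma k\rceil\le7\sqrt{dk}$. The system consists of the averaged inequality $\sum_j\mathbb E\,G_j(z_j)\le1$ and of $\lceil2e^{9k}(E\ln d+1)\rceil$ independent copies of (7). It has at most $e^{12k}\sqrt d\ln d$ inequalities, and it accepts every $z$ with $f(z)\le1$.

There are at most $d^E$ witnesses $z^\nu$ with $\sum_j\nu_j=E$, and each has $f(z^\nu)\ge6\sigma$. By Lemma 6, the copies reject all of them with probability at least $1-1/e$. Fix such an outcome.

Let $z\in Z'$ have $f(z)>15\sigma$, and put $S=\{j:\delta_j(z)\le1/k\}$.

*(i)* Suppose that $\sum_{j\in S}\delta_j(z)>3\sigma$. For $a\ge0$,

$$\mathbb E\min\{a,\zeta\}=\frac\rho k(1-e^{-ka})\ge\frac\rho2\min\{a,1/k\}.$$

The sets $B_j=V_j(z_j)\setminus\bigcup_{i<j}V_i(z_i)$ are disjoint, and $\min\{a_j,1/k\}\ge\mu(B_j\setminus U_d)$ for $j\in S$. Also $\mathbb E\,\mu(U_d)\le d\rho/k=\sigma$. Thus

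$$\sum_j\mathbb E\,G_j(z_j)\ge\frac\rho2\Big(\sum_{j\in S}\delta_j(z)-\sigma\Big)>1,$$

and the averaged inequality rejects $z$.

*(ii)* Otherwise $\sum_{j\notin S}\delta_j(z)>12\sigma$. Since $\lfloor t\rfloor\ge t/2$ for $t\ge1$, the integer $\sum_j\lfloor k\delta_j(z)\rfloor$ is at least $E$. Lemma 2 gives a witness $z^\nu\ge z$ with $\sum_j\nu_j=E$. The functions $G_j$ are nonincreasing, so the copy that rejects $z^\nu$ also rejects $z$. □

### 3.3. Lower Bound for Several Inequalities

We use the following Chernoff bound. If $Y$ is a sum of independent variables in $[0,1]$ and $\mathbb EY\le v\le t$, then $\Pr(Y\ge t)\le(ev/t)^t$.

**Theorem 8** *For $K\ge1$ and $k=\lceil40\ln(2+K/\sqrt d)\rceil$, we have $L(d,K)\ge\frac1{17}\sqrt{d/k}$.*

Proof: Let $s=\lfloor\sqrt{d/(32k)}\rfloor$. If $s\le2$, the claim follows from $L(d,K)\ge1$. Otherwise $s\ge\frac18\sqrt{d/k}$.

Use Example 1 with $m=ks$ and $b=32s$. Consider $K$ inequalities (5) that accept all $y$ with $N(y)\le k$. Form a random set $T$ by choosing one component uniformly and independently from each block.

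Fix one inequality, and let $W_1\ge\dots\ge W_m$ be its block weights. Then $W_1+\dots+W_k\le1$. The total weight is thus at most $s$, and the weight $a(T)$ has mean at most $1/32$.

*(i)* Violation is rare: A block has at most one component that carries more than half of its weight. The probability that $T$ picks such a component in at least $k/2$ of the first $k$ blocks is at most $2^kb^{-k/2}\le e^{-k/4}$.

Outside this event, the first $k$ blocks contribute at most $1-kW_k/4$ to $a(T)$. A violation then requires $W_k>0$ and a contribution above $kW_k/4$ from the other blocks. Their contributions are independent, lie in $[0,W_k]$, and have total mean at most $mW_k/b=kW_k/32$. The Chernoff bound gives probability at most $(e/8)^{k/4}\le e^{-k/4}$. Hence $\Pr(a(T)>1)\le2e^{-k/4}$.

*(ii)* Repair is cheap: Let $Y$ be the least number of components that must be removed from $T$ to satisfy the inequality, and let $\ell\ge1$ be an integer. If $\sum_{j\in T}\min\{\ell a_j,1\}\le\ell$, then at most $\ell$ components of $T$ have weight above $1/\ell$, and the others have total weight at most 1. The sum has mean at most $\ell/32$, so $\Pr(Y>\ell)\le(e/32)^\ell$. Together with *(i)*,

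$$\mathbb EY\le2ke^{-k/4}+\sum_{\ell\ge k}(e/32)^\ell\le3ke^{-k/4}.$$

*(iii)* All inequalities: We have $K\le e^{k/40}\sqrt d$. Since $k\ge28$, we also have $48\sqrt k\le e^{9k/40}$. These give $6Ke^{-k/4}\le s$. Repairing all $K$ inequalities therefore removes at most $3kKe^{-k/4}\le m/2$ components in expectation. Removals never create a violation, so some accepted $y$ has $N(y)\ge m/2$. Lemma 3 gives $L(d,K)\ge s/2\ge\frac1{16}\sqrt{d/k}$. □

The instances in this proof have fewer than $d$ scenarios and exist for every $p>1/2$.

**Corollary 9** *There are absolute constants $c,C>0$ such that, for all $d\ge2$ and $K\ge1$,*

$$c\max\Big\{1,\sqrt{\frac d{\ln(2+K/\sqrt d)}}\Big\}\le L(d,K)\le C\max\Big\{1,\sqrt{\frac d{\ln(2+K/(\sqrt d\ln d))}}\Big\}.$$

*The two bounds have the same order if $K\le\sqrt d$ or $K\ge\sqrt d\ln^2d$. For $d\le K\le2^d$, both have order $\sqrt{d/\ln K}$.*

Proof: The lower bound is Theorem 8. For the upper bound, let $t=K/(\sqrt d\ln d)$. Use Theorem 4 if $t<e^{12}$, and Theorem 7 with $k=\min\{d,\frac1{12}\ln t\}$ otherwise. To compare the bounds, note that $t\ge(K/\sqrt d)^{1/2}$ if $K\ge\sqrt d\ln^2d$, and that $t\ge\sqrt K/\ln K$ if $K\ge d$. □

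### 3.4. Comparison with Covering Inequalities

**Proposition 10** *For systems of at most $K$ inequalities (3), with arbitrary $\omega\in Z$ and with discarding of cut points allowed, the best worst-case loss is $\Theta(\max\{1,d/\ln(2+K/d)\})$.*

Proof: *(i)* Upper bound: By (4), discarding cut points alone gives loss $d$. This settles $K<4d$. Otherwise let $s=\min\{d,\lfloor\log_4(K/d)\rfloor\}$. Split $J$ into $\lceil d/s\rceil$ groups of size at most $s$, and take $\lambda=2\lceil d/s\rceil$.

Impose (3) for each witness $z^\nu$, with parameter $k=s$, such that $\nu$ is supported on one group and sums to $s+1$. There are at most $d4^s\le K$ such witnesses. Each has $f(z^\nu)>1$, so no point with $f(z)\le1$ is rejected.

Suppose that $f(z)>\lambda$. For some group, the point $z'$ that equals $z$ on the group and takes the largest cut points elsewhere has $f(z')>2$. Then $\sum_j\lfloor s\delta_j(z')\rfloor>s$. By Lemma 2, $z\le z'\le z^\nu$ for one of the chosen witnesses, so $z$ is rejected.

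*(ii)* Lower bound: Use Example 1 with $b=1$, $m=d$ and $k=\lceil\log_2(2+2K/d)\rceil$. We may assume that $k<d/4$. A system accepting all $y$ with $N(y)\le k$ discards no cut point. Each of its inequalities forbids the support of $y$ to contain some set of more than $k$ components.

A uniformly random $y$ violates at most $K2^{-k-1}\le d/4$ inequalities in expectation. Removing one component for each violation leaves an accepted $y$ with $\mathbb EN(y)\ge d/4$. Lemma 3 gives the bound $d/(4k)$. □

## 4. Inner Approximations with Terms of Low Degree

In this section, we use one inequality and let the components interact. The **literals** are $\beta_{ij}=\mathbf 1[z_j\ge c_{ij}]$ and their complements. A **discriminant of degree $r$** is a real linear combination $\Phi$ of products of at most $r$ literals. Equivalently, it is a sum of functions that each depend on at most $r$ components of $z$. It accepts $z$ if $\Phi(z)\le0$.

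**Theorem 11** *Let $\lambda>1$ and $\Lambda=\ln\frac{\lambda+1}{\lambda-1}$. The least $r\ge1$ such that every $d$-dimensional instance has a discriminant of degree $r$ with loss $\lambda$ is*

$$\Theta\big(\min\{d,\ 1+(d\Lambda^2)^{1/3}\}\big).$$

For $\lambda\ge2$, $\Lambda$ has order $1/\lambda$. Together with Theorem 4, this gives the last line of Table 1.

### 4.1. Construction of the Discriminant

We use one external result (Buhrman et al., 1999, after symmetrization). For $n\ge1$ and $0<\varepsilon\le1/3$, there is a real polynomial $A$ of degree $O(\sqrt{n\ln(1/\varepsilon)})$ with $|A(0)-1|\le\varepsilon$ and $|A(i)|\le\varepsilon$ for $i=1,\dots,n$.

**Lemma 12** *For $t,\Lambda>0$, there is a polynomial $P$ of degree $O(1+\sqrt{t\Lambda})$ with $P(0)=0$ and $1-e^{-\Lambda}\le P(i)\le1$ for all integers $1\le i\le t$.*

Proof: We may assume that $n=\lfloor t\rfloor\ge1$. If $\Lambda\ge1$, take $\varepsilon=e^{-\Lambda}/2$ and $P=1-(A/A(0))^2$.

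If $\Lambda<1$, let $T_r$ be the Chebyshev polynomial of degree $r=\lceil\sqrt{2n\Lambda}\rceil$. Put $B=T_r(1+2/n)\ge1+2r^2/n$ and

$$P(i)=\frac{B-T_r(1+2(1-i)/n)}{B+1}.$$

For $1\le i\le n$, we have $0\le1-P(i)\le2/(B+1)\le1/(1+2\Lambda)\le e^{-\Lambda}$. □

Proof of the upper bound in Theorem 11: Every function on $Z$ has degree at most $d$. For the other bound we follow Klivans and Servedio (2004) and place polynomials at the leaves of a decision tree. We measure progress in the tree by probability, which removes the dependence on the numbers of scenarios and cut points. Put $t=(d^2\Lambda)^{1/3}$ and $\eta=(\lambda-1)/2$.

*(i)* The tree: A node records a lower bound $v\le z$ and an event $U\subseteq\bigcup_jV_j(z_j)$. At the root, $v=\underline z$ and $U=\emptyset$. Let $H$ be the set of scenarios outside $U$ that lie in more than $t$ of the sets $V_j(v_j)$. The node is a leaf if $\mu(U)>1$ or $\mu(H)\le\eta$.

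At any other node, averaging gives a component $j$ with $\mu(V_j(v_j)\cap H)\ge(t/d)\mu(H)$. In particular, $v_j$ is not the largest cut point. We ask whether $z_j\le v_j$, which is a literal. If the answer is yes, we add $V_j(v_j)$ to $U$. If it is no, we raise $v_j$ to the next cut point. No question is repeated along a path, so the tree is finite. The set $H$ only shrinks along a path.

*(ii)* Few positive answers: Consider a path with $h\ge1$ positive answers. Let $\gamma_i$ be the measure of the part of $H$ that the $i$th positive answer moves into $U$, and put $S_i=\eta+\gamma_i+\dots+\gamma_{h-1}$.

Just before the last positive answer, $\mu(U)\le1$ and $\mu(H)>\eta$. Hence $S_1\le\eta+1$, and $\mu(H)\ge S_i$ just before the $i$th positive answer. Therefore $S_{i+1}=S_i-\gamma_i\le e^{-t/d}S_i$ for $i<h$. Since $S_h=\eta$,

$$h\le1+\frac dt\ln\frac{\eta+1}{\eta}=1+\frac{d\Lambda}t.$$

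*(iii)* The leaves: If $\mu(U)>1$, all points that reach the leaf may be rejected, and we set $Q=1$. At the other leaves, take $P$ from Lemma 12 and set

$$Q(z)=\mu(U)-1+\int_{(U\cup H)^c}P\big(|\{j:\xi_j>z_j\}|\big)\,d\mu.$$

Its degree is at most that of $P$. If $z$ reaches the leaf, the argument of $P$ is at most $t$. As $1-e^{-\Lambda}=2/(\lambda+1)$,

$$Q(z)+1\le f(z)\le\frac{\lambda+1}2\,(Q(z)+1)+\eta.$$

Thus $f(z)\le1$ implies $Q(z)\le0$, which in turn implies $f(z)\le\lambda$. Subtracting a small constant from $Q$ makes it nonzero on the finite set $Z'$ without changing where it is positive.

*(iv)* Assembly: Number the leaves in depth-first order, with positive branches first, as in Blum (1992). Let $\tau_l$ be the product of the literals answered positively on the way to leaf $l$. The leaf reached by $z$ is the first one with $\tau_l(z)=1$. For small $\varepsilon>0$, the discriminant $\Phi=\sum_l\varepsilon^l\tau_lQ_l$ therefore has, at every $z\in Z'$, the sign of the polynomial at that leaf. Its degree is $O(1+d\Lambda/t+\sqrt{t\Lambda})=O(1+(d\Lambda^2)^{1/3})$. □

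### 4.2. Lower Bound on the Degree

Two random binary vectors are **$r$-indistinguishable** if every set of at most $r$ coordinates has the same joint law in both. A discriminant of degree $r$ then has the same mean on both. It cannot always accept one and always reject the other.

The next lemma is a gap version of the Minsky–Papert example, in the spirit of Bouland et al. (2017), with an explicit dependence on the gap. Its first step uses square interpolation nodes, as in Špalek (2008).

**Lemma 13** *Let $r\ge1$ and $s\ge2$ be integers, and take $m=rs$ blocks of size $b=4sr^2$. There are $r$-indistinguishable vectors $y^+$ and $y^-$ such that always $N(y^+)\le7r$ and $N(y^-)=m$.*

Proof: We use the following fact twice. If two random integers have the same first $r$ moments, then uniformly random subsets of those sizes, from a common ground set, are $r$-indistinguishable. Indeed, the probability of containing $i$ given elements is a polynomial of degree $i$ in the size.

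*(i)* One block: Put $c=4s$ and consider the $r+2$ nodes $0,1,c,4c,\dots,r^2c$. The divided-difference weights $\psi_x=\prod_{x'\ne x}(x-x')^{-1}$ annihilate all polynomials of degree at most $r$. Direct calculation gives

$$\frac{|\psi_{ci^2}|}{|\psi_0|}=\frac{2\,(r!)^2}{(ci^2-1)(r-i)!\,(r+i)!}\le\frac2{(c-1)i^2}.$$

These ratios sum to at most $4/c=1/s$. The weights $\psi_0$ and $\psi_1$ have opposite signs.

Normalizing the positive and negative parts of $\psi$ gives two laws on $\{0,\dots,b\}$ with the same first $r$ moments. They yield $r$-indistinguishable laws $\mathcal A$ and $\mathcal B$ on $\{0,1\}^b$. Under $\mathcal A$ the vector is zero with probability at least $1-1/s$, and under $\mathcal B$ it is never zero. Write $\mathcal A$ as a mixture of the zero vector, with weight $1-1/s$, and a law $\mathcal A'$, with weight $1/s$.

*(ii)* Number of selected blocks: Let $T$ be binomial with parameters $m$ and $1/s$. Let $\ell_0,\dots,\ell_r$ be the Lagrange polynomials for the nodes $0,\dots,r$. Delete the mass of $T$ above $7r$, and add the signed mass $\mathbb E[\ell_i(T)\mathbf 1[T>7r]]$ at each node $i$. This preserves the moments of orders $0,\dots,r$.

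For $T>r$, we have $|\ell_i(T)|\le\binom ri\binom Tr\le\binom ri2^T$. The correction at $i$ thus has absolute value at most

$$\binom ri2^{-7r}\,\mathbb E\,4^T\le\binom ri\Big(\frac{e^3}{128}\Big)^r\le\binom ri4^{-r}\le\Pr(T=i).$$

The last step uses $\binom mis^{-i}\ge\binom ri$ and $(1-1/s)^m\ge4^{-r}$. The corrected masses are therefore the law of an integer $T'$ with $0\le T'\le\min\{m,7r\}$.

*(iii)* The vectors: For $y^+$, select $T'$ blocks uniformly, fill them independently from $\mathcal A'$, and set the rest to zero. Any $r$ blocks are then independent with law $\mathcal A$. For $y^-$, fill all blocks independently from $\mathcal B$. □

Proof of the lower bound in Theorem 11: *(i)* $\Lambda\le4$: Take $s=\lfloor7\lambda\rfloor+1\le8\lambda$, so that $m/(7r)>\lambda$. By Lemmas 13 and 3, degree $r$ is insufficient whenever $4s^2r^3\le d$. The required degree is thus at least $(d/(256\lambda^2))^{1/3}$. In this range, $1/\lambda=\tanh(\Lambda/2)$ has the order of $\Lambda$.

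*(ii)* $\Lambda>4$: We amplify by parity, as in the XOR lemma of O'Donnell and Servedio (2010). Copies are used in pairs because scenario probabilities must be nonnegative. We may assume that $d\ge3136$. Put

$$n=\Big\lfloor\min\Big\{\frac\Lambda2,\frac d{1568}\Big\}\Big\rfloor\ge2,\qquad r=\Big\lfloor\Big(\frac d{1568\,n}\Big)^{1/3}\Big\rfloor\ge1.$$

Take $2n$ copies of the blocks of Lemma 13 with $s=14$, indexed by $(i,0)$ and $(i,1)$ for $1\le i\le n$. They use $1568nr^3\le d$ components.

With probability $1-w$, let $\xi=0$. Otherwise draw a uniform $\pi\in\{0,1\}^n$ of even parity, and choose independently a uniform block in each copy $(i,\pi_i)$. Let $\xi$ be the indicator of the union of these $n$ blocks. We take $w$ slightly above $\alpha$, so every component of a copy has the cut points 0 and 1.

For $\theta\in\{0,1\}^n$, form $y^\theta$ by placing independent samples of $y^+$ in the copies $(i,\theta_i)$ and of $y^-$ in the others. A nonzero scenario is satisfied exactly when none of its $n$ blocks is exposed. This requires $\pi=\theta$, because $y^-$ exposes every block. On the other hand, $y^+$ exposes at most half of the blocks. Hence the risk equals $w$ for odd $\theta$, and is at most $w(1-2\cdot4^{-n})$ for even $\theta$.

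We have $1-1/\lambda<2e^{-\Lambda}\le2\cdot4^{-n}$. For $w$ close enough to $\alpha$, a discriminant with loss $\lambda$ must therefore always accept $y^\theta$ for even $\theta$ and always reject it for odd $\theta$.

A product of at most $nr$ literals involves at most $r$ components from some pair of copies $(i,0),(i,1)$. Its mean on $y^\theta$ does not depend on $\theta_i$, so its averages over even and odd $\theta$ agree. The degree must therefore exceed $nr$, which has order $\min\{d,(d\Lambda^2)^{1/3}\}$. □

## 5. Conclusion

We have quantified what the cut point variables can express without auxiliary variables. One inequality, computed directly from the scenarios, improves the worst-case Bonferroni loss from $d$ to $\sqrt d$. Further linear inequalities help slowly: for $d\le K\le2^d$, they gain a factor of order $\sqrt{\ln K}$ and no more. Interactions among components reach any fixed loss above 1 at degree $\Theta(d^{1/3})$, well below the degree $d$ of a prime pattern.

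These are worst-case statements about risk, and they do not bound the gap in objective value. For $\sqrt d<K<\sqrt d\ln^2d$, the bounds of Corollary 9 may differ by a factor $O(\sqrt{\ln\ln d})$. We leave the exact order in that range open.
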